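# The Price of Leasing a Steiner Tree Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the online rooted Steiner tree problem in which edges are leased rather than bought. The graph has $n$ vertices and is known in advance, there are $K$ lease types, and prices are proportional to length. We prove that the randomized competitive ratio against an oblivious adversary is $\Theta(\log n+\log K)$, improving Meyerson's $O(\log n\log K)$ bound. The proof rounds any growing fractional Steiner tree online, losing a constant factor *at every step*. The algorithm is not polynomial-time.

## 1 Introduction

Meyerson [10] proposed studying online problems in which purchases expire. For a single resource with $K$ lease types, the parking permit problem, he showed that the randomized competitive ratio is $\Theta(\log K)$. Coester and Turoczy [6] have recently determined it to within an additive constant. The larger question was what expiration does to problems that are already hard online. His first example was Steiner tree, whose ratio without expiration is $\Theta(\log n)$ [8].

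The conference version of [10] gives an $O(\log n\log K)$-competitive algorithm for leasing Steiner trees and forests. It embeds the graph in a random tree [7] and solves a parking permit problem on each tree edge. Bienkowski, Kraska and Schmidt [4] gave a deterministic $O(K\log k)$-competitive algorithm for trees with $k$ terminals. Nagarajan and Williamson [11] obtained a product of the same kind for facility leasing, and Anthony and Gupta [2] studied offline versions. The known randomized lower bound for Steiner tree leasing is only $\Omega(\log n+\log K)$.

We show that the sum is the right answer. For rooted Steiner tree leasing on a known graph, with prices proportional to length, we give a randomized $O(\log n+\log K)$-competitive algorithm against an oblivious adversary. To our knowledge this is the first improvement of Meyerson's randomized bound as a function of $n$ and $K$. We place no limit on running time, and we do not treat forests.

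A fractional algorithm with this ratio follows from standard methods [1, 5]. The difficulty is rounding it, since a tree embedding loses a factor $\log n$. A constant bound on the *total* cost of rounding is not enough for our purpose either. A long fractional lease may leave a large subtree almost connected. A tiny daily lease may then complete it, and the rounding would pay for the whole subtree every day. We therefore need the expected cost of each step to be proportional to the fractional cost of that step. Our main theorem provides such a rounding, and thereby extends Meyerson's equivalence of fractional and randomized algorithms from one edge to every graph.

The rounding buys random flow paths before they are complete, and pays for them with the capacity that arrives to complete them. This works where little unfinished work has accumulated. Where much has accumulated, we open local roots so that the work can be done separately. The split into sparse and dense regions is in the spirit of Bartal, Gottlieb and Krauthgamer [3]. Opening a center with probability proportional to arriving cost comes from online facility location [9].

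## 2 Problem Definition and Reductions

We are given a connected undirected graph with $n$ vertices, positive edge lengths $\ell_f$, and a root $o$. A lease of type $k\in\{1,\dots,K\}$ on edge $f$ costs $C_k\ell_f$ and lasts $D_k$ days. Vertices are requested online, any number per day. Each must immediately be connected to $o$ by edges with valid leases.

The first reduction is Meyerson's [10], applied to every edge.

**Theorem 2.1.** *Interval Model: At the loss of a constant factor, we may assume that $C_{k+1}\ge 2C_k$, that the $D_k$ are increasing powers of two, and that a type $k$ lease covers one of the consecutive intervals of length $D_k$ into which time is divided.*

*Proof.* Round durations down to powers of two. An original lease meets at most three of the new intervals, and the remainder of a new interval can be covered by one original lease. Discard dominated types. Then, from the longest type downwards, discard each type costing more than half as much as the last one kept. Each discarded type can be replaced by a longer one of at most twice the cost. □

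A *fractional algorithm* maintains a variable $x_{f,I}$ for each edge $f$ and interval $I$. The variable starts at zero and may be raised during $I$, at unit cost $C_k\ell_f$ if $I$ has type $k$. A vertex requested on day $d$ must be able to send one unit of flow to $o$ under the capacities $\sum_{I\ni d}x_{f,I}$.

Our main technical result does not mention leases. It is proved in Sections 4 and 5.

**Theorem 2.2.** *Stepwise Rounding: There are an absolute constant $\beta$ and a randomized online procedure with the following properties. Capacities $X_f$ start at zero and are raised by a fixed sequence of increments, revealed online. The procedure buys edges irrevocably so that:*

1. *After each increment, with probability one, every vertex that can send a unit flow to $o$ under $X$ is connected to $o$ by bought edges.*
2. *When $X_f$ is raised by $\delta$, the expected length bought in response is at most $\beta\delta\ell_f$.*

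**Theorem 2.3.** *Equivalence: In the interval model, any deterministic fractional algorithm can be converted into a randomized algorithm whose expected cost is at most $2\beta$ times as large.*

*Proof.* We keep one run $R_I$ of the rounding procedure for each current interval $I$. If $I$ has the longest type, $R_I$ starts afresh. Otherwise it starts as a copy of the current state of the run for the next longer interval containing $I$. During $I$, we feed $R_I$ every increment of a variable $x_{f,I'}$ with $I'\supseteq I$. Whatever it buys in response, we lease for $I$.

Let $I$ be the shortest current interval. By induction, the history of $R_I$ contains exactly the increments made for all current intervals. Every edge bought in that history is leased for a current interval. Hence every request is served.

Each run is distributed as the procedure on a fixed sequence. An increment $\delta$ of a type $k$ variable is fed to one run of each type $i\le k$. Its expected cost is at most $\beta\delta\ell_f\sum_{i\le k}C_i\le 2\beta\delta\ell_fC_k$. □

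Conversely, taking expectations turns a randomized algorithm into a fractional one of the same cost.

## 3 A Randomized Approach to Leasing

### 3.1 The Online Algorithm

We use the multiplicative update of [1, 5, 10]. Put $N=n^2K$. While some cut between the requested vertex and $o$ has capacity less than one, choose such a cut. At most $N$ variables contribute to it. Raise each such variable $x$, of unit cost $c$, at rate $(x+1/N)/c$ until the cut has capacity one. Round the result using Theorem 2.3.

**Theorem 3.1.** *This algorithm is $O(\log n+\log K)$-competitive against an oblivious adversary for the problem of Section 2.*

*Proof.* The fractional cost grows at rate at most $2$. Every chosen cut contains a lease of the optimum. If that lease costs $c$, its variable reaches one after being raised for a total time $c\ln(N+1)$. After that it contributes to no chosen cut. So the fractional cost is at most $2\ln(N+1)\,OPT$. Now apply Theorems 2.1 and 2.3. □

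### 3.2 Lower Bound

**Theorem 3.2.** *Every randomized algorithm has competitive ratio $\Omega(\log n+\log K)$.*

*Proof.* If the only useful lease outlasts the input, the problem is online Steiner tree. The diamond graphs of [8], with a uniformly random path, give the bound $\Omega(\log n)$. If only one edge is useful, the problem is the parking permit problem, and [10] gives $\Omega(\log K)$. The larger bound is at least half the sum. □

## 4 A Stepwise Approach to Rounding

We first simplify Theorem 2.2. Scale lengths to be at least $200$, round them up to integers, and subdivide the edges into unit edges. Split the increments into *rounds*, each raising one unit edge by some $\delta\le 1/1000$. It now suffices to do the following:

> Spend $O(\delta)$ in expectation in each round, and ensure that the bought component of $o$ comes within distance $40$ of every vertex that can send a unit flow to $o$.

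To see this, mark one random unit edge in each original edge, avoiding the $40$ unit edges at either end. Buy the original edge when its mark is bought. This at most doubles each expected cost. Contracting the unmarked unit edges shows that the required original vertices are connected to $o$.

We call vertices of the subdivided graph *points*. We write $d$ for distance and $B(p,r)$ for a closed ball. Put $Q=10^6$ and $s_k=Q^k$. Let $h$ be least such that $s_h$ is at least the diameter. *Levels* range over $0,\dots,h$ and *scales* over $0,\dots,h+3$. All hidden constants are absolute.

### 4.1 Tokens

We keep a deterministic record of the capacity, in which dense regions are summarized at a coarser scale. A *token* $b$ has a position $p_b$, a scale $k_b$, a weight $w_b$, and a capacity $c_b=w_b/s_{k_b}$. A round that raises $f$ by $\delta$ begins with the arrival of an *edge token* of scale $0$ and weight $\delta$, at a fixed endpoint $p_f$ of $f$. Tokens of higher scale are *issued* by the algorithm, and arrive later in the same round.

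For each scale $k\ge1$ we keep a function $Y_k$ on points, initially zero. Suppose a token of scale $k$ and capacity $c$ is issued at $z$. If $Y_k(z)<1$, we replace $Y_k$ by the least $(10/s_k)$-Lipschitz function that is at least $Y_k+c\,\mathbf 1_{B(z,s_k/10)}$. Otherwise $Y_k$ is unchanged.

All capacities will be less than one. An update therefore adds exactly $c$ on $B(z,s_k/10)$, at most $c$ elsewhere, and nothing outside $B(z,s_k/2)$. Also $Y_k\le3$ always.

For $k\ge k_b$, define the discount of $b$, and the discounted weight of a set $S$, by

$$\omega_k(b)=\exp\Big(-\sum_{k_b<i\le k}Y_i(p_b)\Big),\qquad W_k(S)=\sum_{b:\ k_b\le k,\ p_b\in S}w_b\,\omega_k(b).$$

The second sum is over tokens that have arrived. Token $b$ is *$k$-live* if $k_b\le k$ and $\omega_k(b)>1/e$. Discounts only decrease, so a token that is $k$-live now has been so since it arrived.

To issue the *tower* $(z,i,w)$ is to issue at $z$ a token of scale $l$ and weight $2^{i-l}w$ for each scale $l\ge i$. When $b$ arrives we do the following, evaluating all tests and weights just before the arrival.

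1. Let $i(b)$ be the least scale $i>k_b$ with $Y_i(p_b)<1$ and $W_{i-1}(B(p_b,s_i/10))\ge400s_i$. If it exists, issue the tower $(p_b,i(b),w_b/8)$.
2. For each level $k$ such that $b$ is $k$-live, issue the tower $(p_b,\,k+1,\,w_bY_{k+3}(p_b)/100)$.

The values $Y_{k+3}(p_b)$ in rule 2 sum to at most $10$. Thus $b$ issues tokens of larger scale and of total weight less than $w_b/2$. Each round is therefore finite, and its tokens weigh at most $2\delta\le1/500$.

Let $c_k(p,r)$ be the total capacity of the scale $k$ tokens issued in $B(p,r)$. Between arrivals, for $k\ge1$:

- **(F1)** $Y_k(p)\le c_k(p,s_k/2)$.
- **(F2)** If $Y_k(p)\le1/2$, then $c_k(p,s_k/25)\le Y_k(p)$.
- **(F3)** $c_k(p,r)\le2Q\,c_{k+1}(p,r)$.
- **(F4)** If $d(p,q)\le s_k$, then $Y_k(p)\le2Q\,Y_{k+1}(q)$.

(F1) follows from the update rule. For (F2), $Y_k\le0.9$ on $B(p,s_k/25)$, so each token issued there added its full capacity to $Y_k(p)$. (F3) holds because tokens come in towers. (F4) is trivial if $Y_{k+1}(q)>1/2$, and otherwise follows from (F1), (F3) and (F2).

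**Lemma 4.1.** *Between arrivals, if $k\ge1$ and $Y_k(x)\le1/2$, then $W_{k-1}(B(x,s_k/50))\le500s_k$.*

*Proof.* Take $\rho\in[s_k/50,s_k/25]$ and follow $U=W_{k-1}(B(x,\rho))$ up to the present. It increases only when a token $b$ with $k_b<k$ arrives in $B(x,\rho)$. If $U\ge400s_k$ at that time, scale $k$ passes the test of rule 1, so $i=i(b)\le k$.

Call such a $b$ *marginal* if $d(x,p_b)+s_i/10>\rho$. If $b$ is not marginal, then $i<k$ and $B(p_b,s_i/10)\subseteq B(x,\rho)$. On the smaller ball, $Y_i$ is less than $2$ and rises by $w_b/(8s_i)$. Also $\sum_{i<l<k}Y_l$ is within $1$ of its value at $p_b$. So the older tokens lose discounted weight at least

$$\frac{w_b}{16s_i}\cdot400s_i\cdot e^{-3}\exp\Big(-\sum_{i<l<k}Y_l(p_b)\Big)\ \ge\ w_b\,\omega_{k-1}(b),$$

and $U$ does not increase. Hence $U$ is at most $400s_k+1$ plus the weight of the marginal tokens.

A token in $B(x,s_k/25)$ with $i(b)=i\le k$ issues scale $k$ capacity $2^{i-k}w_b/(8s_k)$. By (F2), for each $i$ these tokens weigh at most $4\cdot2^{k-i}s_k$. For uniformly random $\rho$, each is marginal with probability at most $5Q^{i-k}$. So for some $\rho$ the marginal tokens weigh at most $20s_k\sum_{m\ge0}(2/Q)^m\le40s_k$. □

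### 4.2 Hubs

Discounting is justified by local roots, which we call *hubs*. The root $o$ is a hub of every level. The other hubs of level $k$ are determined by a uniform variable $\tau_k\in[0,1]$, and these variables are independent.

To make the *offer* $(q,k,\eta)$, consider the values of $\tau_k$ for which no level $k$ hub lies within $20s_k$ of $q$. Open a level $k$ hub at $q$ for the lowest such values, up to measure $\eta$. Hubs never close, and none is ever opened at level $h$.

If the level $k$ offers in $B(p,10s_k)$ have total amount $a$, then

$$\Pr[\text{a level }k\text{ hub lies within }30s_k\text{ of }p]\ \ge\ \min(1,a).\tag{1}$$

Indeed, these offers open hubs on disjoint events. If one of them could not use its full amount, a hub lies within $20s_k$ of it with certainty.

A token is *$k$-early* if $Y_{k+3}(p_b)<1/4$ just before its arrival. A point $p$ is *$k$-massive* if the arrived $k$-live tokens in $B(p,4s_k)$ weigh at least $s_k/50$. It is *$k$-settled* if the $k$-early ones among them weigh at least $s_k/100$.

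Put $A=8Q$ and $A'=10^5AQ^2$. For every level $k$, when a token of capacity $c$ is issued at $z$, we make the following offers on its behalf.

- If its scale is $k+1$, we offer $(z,k,A'c)$.
- If its scale is $k+2$, we choose a maximal set of $k$-settled points in $B(z,s_{k+2}/2)$ with pairwise distances above $8s_k$. We offer $(q,k,Ac)$ for each of its points $q$.

**Lemma 4.2.** *A set of $k$-settled points with pairwise distances in $(8s_k,s_{k+2}]$ has size $O(1)$.*

*Proof.* The points are settled by disjoint sets of tokens. Let $b$ be the last of these tokens to arrive. Since $b$ is $k$-early, Lemma 4.1 applies at $p_b$ and scale $k+3$ just before its arrival. At that time each of the other tokens had $\omega_{k+2}\ge e^{-7}$. So together they weigh at most $500e^7s_{k+3}=O(s_k)$. □

Consequently, the offers made on behalf of any token $b$ satisfy

$$\sum\eta\,s_k=O(w_b).\tag{2}$$

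In the rest of the paper, quantities for a round are evaluated after all its tokens have arrived.

**Lemma 4.3.** *If $p$ is $k$-massive, the probability that no level $k$ hub lies within $30s_k$ of $p$ is at most $\max(0,1-AY_{k+2}(p))$. If this probability is positive, then $Y_{k+1}(p)$ and $Y_{k+2}(p)$ are less than $1/4$.*

*Proof.* List the tokens that make $p$ massive in order of arrival. Let $b_1$ be the one at which their weight first reaches $s_k/100$. The later ones weigh at least $s_k/200$. Let $y$ be the minimum of $Y_{k+3}$ on $B(p,4s_k)$ just after $b_1$ arrives. By rule 2, the later tokens cause level $k$ offers in that ball of total amount at least $A'y/(20000Q)=5AQy$.

If some listed token up to and including $b_1$ is not $k$-early, then $y\ge1/5$, and this amount exceeds one.

Otherwise $p$ has been $k$-settled ever since $b_1$ arrived. At that time $Y_{k+2}(p)\le2Qy$, by (F4). Each subsequent increase of $Y_{k+2}(p)$ came with an offer at least $A$ times as large, within $8s_k$ of $p$. So the offers in $B(p,10s_k)$ total at least $AY_{k+2}(p)$.

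In both cases (1) gives the first claim. The second follows from (F4). □

**Lemma 4.4.** *If $Y_{j+1}(p)\le1/2$, the expected number of level $j$ hubs other than $o$ in $B(p,41s_j)$ is $O(Y_{j+3}(p))$.*

*Proof.* By (F2) and (F4), the offers made there for scale $j+1$ tokens total at most $A'Y_{j+1}(p)=O(Y_{j+3}(p))$.

The other offers are made for scale $j+2$ tokens in $B(p,s_{j+2})$. Consider those made up to and including the arrival, if any, that takes $Y_{j+3}(p)$ above $1/2$. By (F3), (F2) and Lemma 4.2, they total $O(Y_{j+3}(p))$.

After that arrival, no $j$-early token arrives in $B(p,45s_j)$. So the remaining offers in $B(p,41s_j)$ are at points that were already $j$-settled then. The hubs they open are more than $20s_j$ apart, so Lemma 4.2 bounds their number by $O(1)$. This suffices because $Y_{j+3}(p)>1/2$. □

### 4.3 Strands

A strand describes a partly completed flow and the tokens that can pay for following it. A *$k$-strand at $p$* is a finitely supported random pair $(\Gamma,\varphi)$. Here $\Gamma\subseteq B(p,3s_k)$ contains $p$, and $\varphi$ gives nonnegative *charges* to arrived $k$-live tokens in $B(p,3s_k)$. We require:

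- **(S1)** The expected length of a minimum spanning tree on $\Gamma$ is at most $Ls_k$, where $L$ is the constant supplied by the next proof.
- **(S2)** $E\,\varphi(b)\le16w_b$ for each $b$, and $E\sum_b\varphi(b)\ge s_k/3$.
- **(S3)** If $\varphi(b)>0$, then $d(p_b,\Gamma)\le s_{k_b}$.
- **(S4)** For every $m$, the tokens of scale at most $m$ in any ball of radius $3s_m$ have total charge at most $14s_m$.

A point is *$k$-heavy* if it has a $k$-strand. By (S2), all points within $s_k$ of it are then $k$-massive. In each round we deterministically fix one strand for each heavy point and level.

**Lemma 4.5.** *Suppose that $x$ can send a unit flow to $o$, that $d(x,o)\ge s_k$, and that $d(p,x)\le s_k$. Then $p$ is $k$-massive. If also $Y_{k+1}(p)\le1/2$, then $p$ has a $k$-strand of total charge $s_k$.*

*Proof.* Draw a simple path $\pi$ from a decomposition of the flow, so that $\Pr[f\in\pi]\le X_f$. Stop it when it first reaches distance $s_k$ from $x$. Put $q_i(y)=\sum_{i\le l\le k}Y_l(y)$. The Lipschitz property gives:

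$(*)$ A token of scale $i\in[1,k]$ within $s_i/2$ of $y$ is $k$-live if $q_{i+1}(y)<0.9$.

For $f\in\pi$, let $\iota(f)$ be the largest $i\ge1$ with $q_i(p_f)\ge1/2$, or zero if there is none. Put $\sigma_f=s_{\iota(f)}$. We give $f$ a set of $k$-live tokens, with shares summing to one.

- If $\iota(f)=0$, take its edge tokens, with shares $w_b/X_f$.
- Otherwise take the tokens of each scale $i\in[\iota(f),k]$ within $s_i/2$ of $p_f$, with shares proportional to capacity. They are live by $(*)$. By (F1), the share of $b$ is at most $2c_b$.

Scan the edges of $\pi$ by decreasing $\sigma_f$. Keep $f$ if $B(p_f,\sigma_f)$ is disjoint from the balls kept before. As in Vitali's lemma, each edge of $\pi$ lies in the tripled ball of a kept edge. So there is a chain of distinct kept edges, with consecutive tripled balls intersecting, that leads from $x$ to the end of $\pi$. Let $\Gamma$ consist of $p$ and the positions $p_f$ of the chain.

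For each integer $r\in[1,s_k]$, some chain edge has $|r-d(x,p_f)|\le3\sigma_f$. Divide one unit of charge among its tokens according to their shares. Token $b$ is charged for $r$ only if $|r-d(x,p_b)|\le3.5s_{k_b}$, which allows at most $8s_{k_b}$ values of $r$. This gives (S2), using $\Pr[f\in\pi]\le X_f$ for edge tokens. The same inequality gives (S4), and (S3) is immediate. In particular $p$ is $k$-massive.

It remains to prove (S1). The set $\Gamma$ has a spanning tree of length at most $2s_k+6\sum\sigma_f$, summed over the chain. Within $B(p_f,\sigma_f)$, let $N_f$ count the edges of $\pi$ whose edge tokens lie there and are $k$-live. Let $U_f$ be the weight of $k$-live tokens of positive scale there. We claim that

$$\sigma_f\le2N_f+14U_f.$$

This is clear if $\iota(f)=0$. Suppose $\iota(f)=i\ge1$. For each $r=1,\dots,s_i/2$, some edge of $\pi$ joins distances $r-1$ and $r$ from $p_f$. Its position $y$ has $q_{i+1}(y)<0.6$. If its edge tokens are not live, then $q_1(y)\ge1$. In that case let $l$ be largest with $q_l(y)\ge0.9$. By $(*)$ and (F1), the tokens $b$ of scales $l,\dots,i$ within $s_{k_b}/2$ of $y$ are live and have total capacity at least $0.3$. A token is counted in this way for at most $2s_{k_b}$ values of $r$. Hence $s_i/2\le N_f+2U_f/0.3$, proving the claim.

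The balls are disjoint, so $E\sum\sigma_f$ is at most $14$ times the $k$-live weight in $B(p,3s_k)$. If $Y_{k+1}(p)\le1/2$, Lemma 4.1 bounds this weight by $500e\,s_{k+1}=O(s_k)$. □

### 4.4 The Rounding Algorithm

Every level $j$ offer is a *candidate* of level $j$, and so is the root. We denote a candidate by its position $v$. It maintains a set of points $T_v$, initially $\{v\}$, together with paths connecting them. We simulate every candidate, but buy its paths only if it is actually a hub.

For $k<j$, a point $x\in B(v,40s_j)$ is *exposed from $k$* if, for every $l$ with $k\le l<j$, it is $l$-heavy and has no level $l$ hub within $40s_l$. Candidate $v$ has two kinds of *tasks*.

- A **strand task** $(x,k)$ exists if $x$ is exposed from $k$ and $40s_k<d(x,T_v)\le40s_{k+1}$. To perform it, draw afresh from the $k$-strand at $x$. Add $\Gamma$ to $T_v$, using its minimum spanning tree and a shortest path from $x$ to $T_v$. The *sponsors* of the task are the tokens with $E\,\varphi(b)>0$.
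- A **link task** $(x,k)$, for $k\le j-2$, exists if $x$ is a level $k$ hub, is exposed from $k+1$, and has $0<d(x,T_v)\le40s_{k+1}$. To perform it, add $x$ to $T_v$ by a shortest path. Its *sponsor* is the token on whose behalf $x$ was opened.

The *price* of $(x,k)$ is $s_k$. The expected length of a task is at most a constant times its price. Note that $T_v\subseteq B(v,41s_j)$. Candidates of level $0$ have no tasks.

For $j\ge1$, the *pool* of $v$ consists of the tokens with

$$k_b\le j,\qquad d(p_b,v)\le41s_j,\qquad s_{k_b}+d(p_b,o)\ge s_{j-1}.$$

Exposed points are farther than $40s_{j-1}$ from $o$, so all sponsors are in the pool.

Each round has four phases.

1. Process all tokens and offers.
2. (a) Each new hub, of level $i$ say, is *tied* by a shortest path to $T_u$ for one hub $u$ of some level $j>i$, if there is such a $T_u$ within distance $40s_{\min(j,i+2)}$. (b) Then, for each new hub $v$ of level $j\ge1$, all untied non-root hubs of level $j-1$ within $40s_j$ are tied to $v$.
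3. Each new candidate performs tasks until it has none.
4. For each token $b$ of the round, consider each candidate $v$ whose pool contains $b$ and whose level $j$ satisfies $Y_{j+1}(p_b)\le1/2$. Token $b$ spends a budget $\Lambda w_b\omega_j(b)$ on $v$. Here $\Lambda$ is a constant fixed in Lemma 5.3.

Budgets are spent *in expectation*. The *size* of a task $(x,k)$ is $\max(s_k,d(p_b,x))$. In one *step*, we find the least size for which $v$ has a task with positive probability. In every outcome with a task of that size we perform one, and we deduct the expected price from the budget. If this would overdraw the budget, we carry out the step only with an independent probability that exactly exhausts it. We stop when the budget is gone or $v$ almost surely has no task.

The algorithm can compute these probabilities by following all its possible outcomes. Each task enlarges $T_v$, so there are finitely many steps. The sequence of steps is deterministic. A *moment* is a time before or after a step, or the end of phase 3.

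The simulation of a level $j$ candidate depends only on $\tau_0,\dots,\tau_{j-1}$ and its own random draws. It is therefore independent of whether the candidate is a hub.

## 5 Analysis of the Rounding

### 5.1 Total Work

We first show that a token sponsors little more than its discounted weight.

**Lemma 5.1.** *Fix a candidate $v$ of level $j$, a set $\mathcal O$ of tokens in its pool, and a multiplier $\mu\ge0$ for each round. For $b\in\mathcal O$, suppose that $\gamma_b\ge\mu\,\omega_j(b)$ in every round from that of $b$ onwards. Then the sum of $\mu$ times price, over performed tasks of $v$ whose sponsors all lie in $\mathcal O$, has expectation $O(\sum_{b\in\mathcal O}w_b\gamma_b)$. The constant does not depend on $\Lambda$.*

*Proof.* **Strand tasks without multipliers.** Condition on all the $\tau_k$, and fix any set $\mathcal O'$ of tokens. For $m=0,1,\dots$ in turn, form *groups of level $m$* as follows. While some ball of radius $3s_m$ contains ungrouped tokens of $\mathcal O'$, of scale at most $m$ and total weight at least $s_m/100$, make them a group.

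Take a strand task $(x,k)$ with sponsors in $\mathcal O'$. Its sponsors outside the groups of level at most $k$ weigh less than $s_k/100$. By (S2), it gives those groups expected charge at least $s_k/3-0.16s_k\ge s_k/6$.

Suppose a group of level $m$ receives positive charge. By (S3), $T_v$ is then within $7s_m$ of all its members. No member can sponsor a later strand task $(x,k)$ with $k\ge m$, since then $d(x,T_v)\le10s_k$. So tasks of level at least $m$ charge the group at most once. By (S4), that charge is at most $14s_m$, which is at most $1400$ times the group's weight.

Hence the strand tasks with sponsors in $\mathcal O'$ have expected total price $O(\sum_{b\in\mathcal O'}w_b)$.

**Strand tasks with multipliers.** Consider the rounds in which $b$ has positive expected charge in the $k$-strand of some point exposed from $k$, for some $k$. Let $\lambda_b$ be the largest value of $1/\omega_j(b)$ in these rounds, or zero if there are none. It is determined by the $\tau_k$. A strand task has $\mu\le\gamma_b\lambda_b$ for each of its sponsors.

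Apply the first part to $\mathcal O'=\{b\in\mathcal O:\gamma_b\lambda_b>z\}$ and integrate over $z>0$. This gives the bound $O(\sum w_b\gamma_bE\lambda_b)$. It remains to prove $E\lambda_b=O(1)$.

Let $\kappa$ be the highest level below $j$ at which $b$ is currently live. It only decreases with time. In a round counted for $\lambda_b$, for every $l$ with $\kappa<l<j$, the point $p_b$ is $l$-massive and has no level $l$ hub within $30s_l$.

Given $u>0$, take the first round, from that of $b$ onwards, in which $\omega_j(b)\le u$ and $p_b$ is $l$-massive for all $\kappa<l<j$. This round is deterministic. If $\lambda_b\ge1/u$, then it exists and none of these hubs is open in it. By Lemma 4.3 and independence,

$$\Pr[\lambda_b\ge1/u]\le\exp\Big(-2\sum_{\kappa<l<j}Y_{l+2}(p_b)\Big)\le(e^7u)^2.$$

The last inequality uses $\sum_{k_b<i\le\kappa+2}Y_i(p_b)<7$. Thus $E\lambda_b=O(1)$.

**Link tasks.** An offer $(x,k,\eta)$ made on behalf of $b$ leads to at most one performed link task. Let $\lambda$ be the largest $1/\omega_j(b)$ over the rounds, from that of $b$ onwards, in which $x$ is exposed from $k+1$, or zero if there are none. Since $k_b\ge k+1$ and $d(x,p_b)\le s_{k+2}$,

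$$\sum_{k_b<i\le j}Y_i(p_b)\le4+\sum_{k<l<j}Y_{l+2}(x).$$

Consider the first round, from that of $b$ onwards, in which $\omega_j(b)\le u$ and $x$ is $l$-heavy for all $k<l<j$. As before, Lemma 4.3 gives $\Pr[\lambda\ge1/u]\le(e^4u)^2$. Moreover $\lambda$ is independent of $\tau_k$. So the offer contributes $O(\eta s_k\gamma_b)$, and (2) completes the proof. □

### 5.2 The Cost of a Round

**Lemma 5.2.** *A round with increment $\delta$ has expected cost $O(\delta)$.*

*Proof.* By (2), it suffices to charge $O(\eta s_j)$ to each new offer $(v,j,\eta)$ and $O(w_b)$ to each new token. This is immediate for phase 2(a).

*Phase 2(b).* We may assume $j<h$. Put $c=c_{j+2}(v,s_{j+1})$. The level $j-1$ offers in $B(v,40s_j)$ are made for tokens of scale $j$ or $j+1$ in $B(v,s_{j+1})$. By (F3) and Lemma 4.2, they total $O(c)$ in every round.

Once $c\ge1$, inequality (1) guarantees a level $j+1$ hub within $30s_{j+1}$ of $v$. From that round on, every level $j-1$ hub opened in $B(v,40s_j)$ is tied in phase 2(a). The number opened in earlier rounds has expectation $O(1)$ and is independent of $\tau_j$. So the expected cost for $v$ is $O(\eta s_j)$.

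*Phase 3.* Suppose $v$ has a task with positive probability. Then some $x\in B(v,40s_j)$ is $(j-1)$-heavy and, with positive probability, has no level $j-1$ hub within $40s_{j-1}$. Lemma 4.3 gives $Y_{j+1}(x)<1/4$. The pool lies in $B(x,81s_j)$, so by Lemma 4.1 it has $\sum w_b\omega_j(b)=O(s_j)$. Apply Lemma 5.1 with $\mu=1$ in this round and $\mu=0$ in all others. The expected simulated cost is $O(s_j)$, and we pay it with probability at most $\eta$.

*Phase 4.* If $b$ is in the root's pool at level $j$, then $s_{j-1}\le s_{k_b}+d(p_b,o)\le42s_j$. This holds for at most two levels. By Lemma 4.4, the expected amount $b$ spends on other actual hubs is

$$O\Big(w_b\sum_{j\ge k_b}\omega_j(b)\,Y_{j+3}(p_b)\Big).$$

Each term satisfies $\omega_jY_{j+3}\le e^9\omega_{j+3}Y_{j+3}\le e^9(\omega_{j+2}-\omega_{j+3})$. The sum telescopes to $O(1)$. □

### 5.3 Feasibility

Tokens arriving near a task may spend their budgets on smaller tasks instead. The next lemma shows that this cannot go on for long.

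**Lemma 5.3.** *Let $v$ be a level $j$ candidate that exists by round $t_0$. Let $k<j$ and $p\in B(v,40s_j)$, with $d(p,o)>40s_{j-1}$. Suppose that in some round $t>t_0$:*

- *$Y_l(p)\le1/4$ for all $k<l\le j+1$;*
- *the $k$-live tokens in $B(p,3s_k)$ that arrived after round $t_0$ weigh at least $s_k/32$.*

*Then at some moment in rounds $t_0+1,\dots,t$, almost surely, $v$ has no task $(p,k')$ with $k'\le k$.*

*Proof.* Suppose not. For $k\le l\le j$, let $\mathcal O_l$ consist of the pool tokens of scale at most $l$ in $B(p,100s_l)$ that arrive by round $t$. Thus $\mathcal O_j$ is the whole pool up to that round. Let $a_l$ be the sum of $w_b\omega_l(b)$ over those $b\in\mathcal O_l$ that arrive after round $t_0$, each evaluated in its own round. By hypothesis,

$$a_k\ge s_k/(32e)>s_k/100.$$

Every pool token has $Y_{j+1}(p_b)\le1/2$, so each token counted in $a_l$ has a budget for $v$. At every moment, a task at $p$ of size at most $100s_l$ exists with positive probability. So the token spends its entire budget on tasks of at most that size. These have level at most $l$ and lie within $200s_l$ of $p$. Their sponsors are in $\mathcal O_{l'}$, where $l'=\min(l+2,j)$.

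Use the multiplier $\mu=\exp(\sum_{l<i\le j}Y_i(p))$ in rounds $t_0+1,\dots,t$, and zero in all others. By the Lipschitz property and the first hypothesis, in these rounds

$$\mu\,\omega_j(b)\ge\omega_l(b)/e\quad(b\in\mathcal O_l),\qquad\mu\,\omega_j(b)\le e^2\omega_{l'}(b)\quad(b\in\mathcal O_{l'}).$$

The first inequality shows that the multiplied spending is at least $\Lambda a_l/e$. By the second, Lemma 5.1 applies to $\mathcal O_{l'}$ with $\gamma_b=e^2\omega_{l'}(b)$, evaluated in round $t_0$ or in the round of $b$, whichever is later. By Lemma 4.1, the tokens present in round $t_0$ contribute $O(s_{l'+1})=O(s_l)$. Therefore

$$\Lambda a_l\le C(s_l+a_{l'}),$$

where $C$ does not depend on $\Lambda$.

Fix $\Lambda=200CQ^2$. For $l=j$ we have $l'=j$, and we obtain $a_j\le s_j/100$. Downward induction gives $a_l\le s_l/100$ for every $l\ge k$. This contradicts the bound on $a_k$. □

**Lemma 5.4.** *If $x$ can send a unit flow to $o$ after round $t$, then almost surely the bought component of $o$ comes within distance $40$ of $x$.*

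*Proof.* Fix an outcome of positive probability. Let $p$ be either $x$ itself, in which case put $i=-1$, or a non-root hub of level $i$ with $d(p,x)\le100s_i$. We will find a hub $u$ of some level $j'>i$ with $d(u,p)\le81s_{j'}$, and hence $d(u,x)\le100s_{j'}$. In the first case it will satisfy $d(x,T_u)\le40$. In the second it will be connected to $p$. Repeating this ends at $o$, which proves the lemma.

Let $j$ be the least level above $i$ that has a hub $v$ within $40s_j$ of $p$ in round $t$.

Suppose $j=i+1$. If $i=-1$, take $u=v$. Otherwise $p$ has been tied to a suitable $u$: in phase 2(a) if $v$ was open by the round in which $p$ opened, and at the latest in phase 2(b) if it was not.

Now suppose $j>i+1$, and let $i<k<j$. No level $k$ hub lies within $40s_k$ of $p$, so $d(p,o)>40s_k$. Also $d(p,x)\le s_k$. By Lemma 4.5, $p$ is $k$-massive. By Lemma 4.3, $Y_{k+1}(p)$ and $Y_{k+2}(p)$ are less than $1/4$. So Lemma 4.5 gives a $k$-strand at $p$ of total charge $s_k$.

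Let $t_k$ be the first round by which tokens carrying expected charge at least $s_k/3$ in this strand have arrived. Restricting the charges to those tokens shows that $p$ is $k$-heavy in all rounds from $t_k$ to $t$. The tokens of one round carry expected charge at most $16/500$. So the tokens arriving after round $t_k$ carry at least $s_k/2$, and by (S2) they weigh at least $s_k/32$.

It follows that there is a moment $m_k$, in a round from $t_k$ to $t$, at which $v$ exists and has no task at $p$ of level at most $k$. If $v$ became a candidate in round $t_k$ or later, take the end of its phase 3. Otherwise use Lemma 5.3.

Let $M_k$ be the latest of $m_k,\dots,m_{j-1}$. At that moment $p$ is exposed from $k$, and $v$ has no task at $p$ of level at most $k$. We claim that $d(p,T_v)\le40s_k$ at $M_k$. By downward induction, starting from $d(p,v)\le40s_j$, the distance is at most $40s_{k+1}$. If it exceeded $40s_k$, then $(p,k)$ would be a strand task. This proves the claim.

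If $i=-1$, the case $k=0$ lets us take $u=v$. Otherwise $d(p,T_v)\le40s_{i+1}$ from $M_{i+1}$ onwards. If the hub $p$ was open at that moment, the absence of a link task means that $p\in T_v$. If it opened in a later round, it was tied in phase 2(a). In every case we have the required $u$. □

Lemmas 5.2 and 5.4 prove Theorem 2.2, and with it Theorems 2.3 and 3.1.

## 6 Remaining Questions

Our algorithm subdivides edges and follows the distribution of its own state. We do not know whether the ratio $O(\log n+\log K)$ can be attained in polynomial time. The proof also uses the root, so the same bound for Steiner forest leasing is not established here. The argument of Theorem 2.3 does not use the root, and a stepwise rounding for forests would give that bound as well.
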